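\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{\bf A short derivation of the efficient influence function of
concordance measures with censored survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debiased estimation of the concordance index of a linear scoring rule rests on
an efficient influence function obtained by Breum and Martinussen. Their
derivation differentiates several nuisance functions and then appeals to the
theory of coarsened data. We give a one-page proof that does neither. It
consists of expanding a product of two densities, computing two conditional
means, and using the product rule to recover the original expression. The
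censoring survival function need not be bounded away from zero. The proof also
shows that one constant in the original statement, which the proposed
estimators do not use, has to be corrected. We give a counterexample to the
stated value and derive the correct one, with no smoothness conditions in the
markers. The same argument covers the time-dependent area under the ROC-curve.
\end{abstract}

\section{Introduction}\label{sec:intro}

A prognostic score is commonly judged by how often it assigns the higher risk
to that one of two subjects who fails first. With censored data, the estimator
of \citet{harrell1982} has a limit that involves the censoring distribution.
\citet{gonen2005} avoid this by assuming proportional hazards, whereas
\citet{uno2011} and \citet{gerds2013} use inverse probability weights and so
need a model for the censoring. \citet{breum2025}, henceforth BM, dispense with
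both kinds of model. They consider the score $\beta(P)^TX$, where $\beta(P)$ is
a nonparametric estimand, and their main result (Theorem~1) is the efficient
influence function (eif) of its truncated probability of concordance.

BM write this probability in terms of the distribution of the score and the
survival function and hazard given the score. Each of the three is
differentiated in the direction of a point mass. The result is then transferred
to censored data by means of a relation between the martingales given the score
and given the markers, the augmented weighting formula of \citet{tsiatis2006},
and an identity that turns censoring martingales into event martingales. The
closest other work is that of \citet{wolock2023}, who treat concordance as a
V-functional of the joint law of the event time and the markers, identified
through the product integral. Their Theorem~2 gives the eif for an oracle score
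under uniform positivity. An oracle score maximizes the measure and therefore
contributes nothing to first order, which is not true of a general $\beta(P)$.

In this paper we verify the eif directly. The concordance probability is
quadratic in the law of the uncensored data, so its influence function at a
fixed score can be read off, and it is linear in the survival indicator
$I(T>t)$. Censoring is handled by substituting for this indicator an observable
process $U(t)$, of which we need just two conditional means. No conditional
distribution is differentiated along a submodel, no censoring martingale is
introduced and no projection is computed. The tools are Fubini's theorem,
dominated convergence and the product rule.

The ingredients are known. The quadratic expansion goes back to
\citet{hoeffding1948}, and the extra term caused by an estimated coefficient is
familiar from \citet{randles1982}; see \citet{sherman1993} for derivatives of
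rank criteria in the coefficient. The process $U$ is the uncentered influence
function of the conditional Kaplan--Meier estimator \citep{reid1981}, a form of
the doubly robust transformation of \citet{rubin2007}. It enters the formula of
\citet{wolock2023} in the same way as it enters ours. That unbiasedness given
the full data produces an influence function is a basic idea of
\citet{robins1992}, and the reading of such functions as inverse weighted
full-data martingales can be found, for instance, in \citet{mukhin2026}. What
we add is the short route from these ideas to the theorem of BM, including the
observation that their process $L_\beta$ can be integrated in closed form.

The theorem cannot be proved exactly as printed, because the value that BM give
for the constant multiplying the eif of $\beta(P)$ is incorrect. We prove it
with the correct constant and with every other term unchanged, and we make
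explicit the positivity and differentiability that it presupposes. All
references to BM are to the arXiv version of August 2025.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:eif} states the
results, and Section~\ref{sec:conclusion} contains some closing comments. The
proof of the main theorem is in Appendix~\ref{app:eif}. The rest of the
Appendix deals with the constant, the counterexamples and a standard uniqueness
fact.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set-up and notation}

We follow the notation of BM. A subject has an event time $T>0$, a censoring
time $C$ and markers $X\in\mathbb R^d$, and we observe $O=(\tilde T,\Delta,X)$,
where $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. The function
$S(t\mid X)=P(T>t\mid X)$ is continuous in $t$, and we put $\Lambda=-\log S$
and $K_C(t\mid X)=P(C\ge t\mid X)$. The censoring distribution may have atoms.
Let
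\[
M(t;X)=I(\tilde T\le t,\Delta=1)-\Lambda(t\wedge\tilde T\mid X).
\]
All integrals in time are pathwise Lebesgue--Stieltjes integrals. The horizon
$\tau<\infty$ is such that $S(\tau\mid X)K_C(\tau\mid X)>0$ almost surely; both
factors occur as denominators in the theorem.

\begin{assumption}\label{a:cens}
Given $X$, the times $T$ and $C$ are independent.
\end{assumption}

The score is $Y=\beta^TX$, where $\beta=\beta(P)$.

\begin{assumption}\label{a:cov}
We can write $X=(V,W)$, where the scalar $W$ has a conditional density
$f_{W\mid V}$ and its coefficient $\beta_W$ is not zero.
\end{assumption}

Thus $Y$ has a distribution function $F_Y$ with a density $f_Y$, and two
independent subjects are almost surely tied neither in $Y$ nor in $T$. We write
$S_{T\mid Y}$ and $\Lambda_{T\mid Y}$ for the survival function and cumulative
hazard of $T$ given $Y$. Since $S_{T\mid Y}(t\mid Y)=E\{S(t\mid X)\mid Y\}$,
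the former is continuous and positive on $[0,\tau]$.

\subsection{Discrimination measures}

For independent copies $Z_1,Z_2$ of $Z=(T,X)$ let
\[
J=I(T_1<T_2,\,T_1\le\tau),\qquad
k_b(Z_1,Z_2)=J\,I(b^TX_1\ge b^TX_2),\qquad
\psi(b)=E\,k_b(Z_1,Z_2).
\]
The estimand is $\Psi_\tau=\psi(\beta)$. The truncated concordance probability
is $2\Psi_\tau$ and the truncated c-index is $2\Psi_\tau/\{1-P(T>\tau)^2\}$. If
$J$ is replaced by $I(T_1\le t<T_2)$ for some $t\le\tau$, the same definition
gives the numerator $\Theta_t$ of
$\mbox{AUC}_t=\Theta_t/[F_T(t)\{1-F_T(t)\}]$, where $F_T(t)=P(T\le t)$.

\subsection{Influence functions and the estimand $\beta(P)$}\label{sec:paths}

The laws of $Z$ and of $C$ given $X$ are otherwise unrestricted. We perturb the
law of $(T,C,X)$ along the submodels
\begin{equation}\label{eq:path}
dP_\varepsilon=\{1+\varepsilon a(Z)\}\{1+\varepsilon c(C,X)\}\,dP,
\qquad Ea=0,\quad E(c\mid X)=0,
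\end{equation}
with $a$ and $c$ bounded. For small $\varepsilon$ they preserve continuity,
positivity and Assumption~\ref{a:cens}. The law of $Z$ is multiplied by
$1+\varepsilon a$, and the score function of $O$ is $E(a+c\mid O)$. We call an
integrable $D(O)$ with mean zero a \emph{gradient} of an estimand $\Phi$ if
\begin{equation}\label{eq:grad}
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Phi(P_\varepsilon)=E\{D(O)(a+c)\}
\quad\text{for all submodels \eqref{eq:path}.}
\end{equation}
An influence function is a square integrable gradient
\citep[Section~25.3]{vaart1998}. It is well known that the model for $O$ is
nonparametric \citep{gill1997}: these score functions are dense in $L_2^0(P)$,
and an estimand has at most one gradient. BM take the model to be nonparametric
from the outset; for completeness, Appendix~\ref{app:unique} gives a proof. A
square integrable gradient is therefore the eif, and a larger family of
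submodels cannot lead to a different one.

The coefficient $\beta(P)$ may be any estimand that has an eif, which we denote
by $\dot\beta$.

\section{Efficient influence functions}\label{sec:eif}

\subsection{The efficient influence function of $\Psi_\tau$}

The formula of BM is expressed through
\[
h_\tau(y_1,y_2)=\int_0^\tau S_{T\mid Y}(t\mid y_2)S_{T\mid Y}(t\mid y_1)\,
d\Lambda_{T\mid Y}(t\mid y_1)
\]
and a process $L_\beta$. If we define, for $t\le\tau$,
\begin{equation}\label{eq:U}
U(t)=S(t\mid X)\left\{1-\int_0^t\frac{dM(u;X)}{S(u\mid X)K_C(u\mid X)}\right\}
\end{equation}
and collect the last two terms of their display (14), that process is given by
\begin{equation}\label{eq:L}
dL_\beta(t;X)=\frac{dM(t;X)}{K_C(t\mid X)}
+U(t)\,d\{\Lambda(t\mid X)-\Lambda_{T\mid Y}(t\mid Y)\}.
\end{equation}
We need one further piece of notation. Let $E'$ denote expectation over an
independent copy $Z'$ of $Z$, with event time $T'$ and score $Y'$. For a
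function $\phi$ on $[0,\tau]$ put
\begin{equation}\label{eq:Gamma}
\Gamma(\phi)=E'\big[I(Y'>Y,\,T'\le\tau)\,\phi(T')
+I(Y'<Y)\{\phi(0)-\phi(T'\wedge\tau)\}\big].
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:cens} and~\ref{a:cov} hold, and let $\psi$ be
differentiable at $\beta$, with derivative the row vector $H$. Then $\Psi_\tau$
has the gradient
\begin{equation}\label{eq:short}
D=\Gamma(U)-2\Psi_\tau+H\dot\beta .
\end{equation}
Equivalently, $D=g_\tau+G_\tau$, where
\begin{align*}
g_\tau={}&\int_{-\infty}^Y h_\tau(Y,y)\,dF_Y(y)
+\int_Y^\infty h_\tau(y,Y)\,dF_Y(y)-2\Psi_\tau,\\
G_\tau={}&-\int_Y^\infty\!\int_0^\tau S_{T\mid Y}(t\mid Y)
\int_0^t\frac{dL_\beta(u;X)}{S_{T\mid Y}(u\mid Y)}\,
S_{T\mid Y}(t\mid y)\,d\Lambda_{T\mid Y}(t\mid y)\,dF_Y(y)\\
&-\int_{-\infty}^Y\int_0^\tau S_{T\mid Y}(t\mid y)S_{T\mid Y}(t\mid Y)
\int_0^t\frac{dL_\beta(u;X)}{S_{T\mid Y}(u\mid Y)}\,
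d\Lambda_{T\mid Y}(t\mid Y)\,dF_Y(y)\\
&+\int_{-\infty}^Y\int_0^\tau S_{T\mid Y}(t\mid y)\,dL_\beta(t;X)\,dF_Y(y)
+H\dot\beta .
\end{align*}
If $ED^2<\infty$, as is the case when $E\{1/K_C(\tau\mid X)\}<\infty$, then $D$
is the efficient influence function of $\Psi_\tau$. If $ED^2=\infty$, then
$\Psi_\tau$ has no influence function.
\end{theorem}

The expression $g_\tau+G_\tau$ is that of BM, with $H$ in place of their
constant $\tilde H(\beta)$.

\subsection{The constant $H$}\label{sec:H}

BM differentiate with respect to the coefficient without stating conditions.
Some condition is needed: Appendix~\ref{app:examples} gives a law that
satisfies both assumptions and at which $\Psi_\tau$ has no gradient at all. The
following one suffices. It holds, for example, if $f_{W\mid V}$ is bounded and
$E|V|<\infty$, and it asks for no continuity of $f_{W\mid V}$ or of
$S(t\mid x)$ in the markers.

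\begin{theorem}\label{thm:H}
Let Assumption~\ref{a:cov} hold and suppose that
\begin{equation}\label{eq:L2}
E\left[(1+|V|)\Big\{\int f_{W\mid V}(w\mid V)^2\,dw\Big\}^{1/2}\right]<\infty .
\end{equation}
Then $\psi$ is differentiable at $\beta$, and
\begin{equation}\label{eq:H}
H=\int E\{J\,(X_1-X_2)^T\mid Y_1=y,\,Y_2=y\}\,f_Y(y)^2\,dy .
\end{equation}
\end{theorem}

We see that $H\beta=0$, as it must be, since rescaling a score does not change
how it ranks subjects. By symmetry $H=0$ when $T$ depends on $X$ only through
$Y$, as in a Cox model with coefficient $\beta$.

The constant in display (26) of BM is instead
\begin{equation}\label{eq:Htilde}
\tilde H(\beta)=\iint_{y_1>y_2}h_\tau(y_1,y_2)
\{dF_Y(y_1)\,d\dot F(y_2)+d\dot F(y_1)\,dF_Y(y_2)\},
\end{equation}
where, for $\beta_W>0$, $\dot F(y)$ is the derivative of $P(b^TX\le y)$ at
$b=\beta$. This accounts for the effect of the coefficient on the distribution
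of the score. It leaves out the effect on the distribution of $T$ given the
score, and hence on $h_\tau$. Appendix~\ref{app:examples} exhibits a Cox model
in which $H=0$ and $\tilde H(\beta)>0$.

\subsection{The efficient influence function of $\Theta_t$}

Let $v_t(y_1,y_2)=\{1-S_{T\mid Y}(t\mid y_1)\}S_{T\mid Y}(t\mid y_2)$.

\begin{theorem}\label{thm:auc}
With $J=I(T_1\le t<T_2)$, Theorem~\ref{thm:H} remains true, and under the
conditions of Theorem~\ref{thm:main} the gradient of $\Theta_t$ is
\begin{align*}
&\int_{-\infty}^Y v_t(Y,y)\,dF_Y(y)+\int_Y^\infty v_t(y,Y)\,dF_Y(y)-2\Theta_t\\
&\qquad+\{F_Y(Y)-F_T(t)\}\,S_{T\mid Y}(t\mid Y)
\int_0^t\frac{dL_\beta(u;X)}{S_{T\mid Y}(u\mid Y)}+H\dot\beta .
\end{align*}
It is the efficient influence function whenever it is square integrable.
\end{theorem}

This is Theorem~3 of BM, apart from the constant and the sign of the factor
$F_Y(Y)-F_T(t)$, which is reversed in their statement.

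\section{Concluding remarks}\label{sec:conclusion}

The form \eqref{eq:short} separates the three sources of variation. The map
$\Gamma$ describes the comparison of pairs, $U$ deals with censoring, and
$H\dot\beta$ is the price of not knowing the coefficient. The hazard given the
score plays no part in finding the gradient, and appears only when
\eqref{eq:short} is translated into the notation of BM.

The estimators of BM are arranged so that the term containing $\dot\beta$ drops
out, and the change of constant does not alter them. It does affect the
efficiency bound and any variance estimator based on the eif. We have not
considered the large sample behavior of these estimators.

\appendix
\section{Appendix}

\subsection{Derivation of the efficient influence function}\label{app:eif}

We drop the argument $X$ from $S$, $\Lambda$, $K_C$, $M$ and $L_\beta$, and
write $R(t)=I(T>t)$.

\subsubsection{Proof of Theorem~\ref{thm:main}}

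\paragraph{Step 1: the derivative.}
Put $\beta_\varepsilon=\beta(P_\varepsilon)$ and $a_i=a(Z_i)$. Then
\begin{equation}\label{eq:expand}
\Psi_\tau(P_\varepsilon)
=E\{k_{\beta_\varepsilon}(1+\varepsilon a_1)(1+\varepsilon a_2)\}
=\psi(\beta_\varepsilon)+\varepsilon E\{k_\beta\,(a_1+a_2)\}+o(\varepsilon),
\end{equation}
because $k_{\beta_\varepsilon}\to k_\beta$ boundedly outside the null set
$\{Y_1=Y_2\}$. For $\phi=R$, the two terms inside \eqref{eq:Gamma} are almost
surely $k_\beta(Z',Z)$ and $k_\beta(Z,Z')$. Hence
\begin{equation}\label{eq:deriv}
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\Psi_\tau(P_\varepsilon)
=E\{H\dot\beta\,(a+c)\}+E\{\Gamma(R)\,a\},
\qquad E\,\Gamma(R)=2\Psi_\tau .
\end{equation}

\paragraph{Step 2: censoring.}
We claim that
\begin{equation}\label{eq:two}
E\{U(t)\mid T,X\}=R(t),\qquad E\{U(t)\mid C,X\}=S(t).
\end{equation}
Write $dM(u)=I(C\ge u)\,dM^F(u)$, where $M^F(u)=I(T\le u)-\Lambda(u\wedge T)$.
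Given $(C,X)$, the increments of $M^F$ have mean $-dS-S\,d\Lambda=0$, which is
the second identity. Given $(T,X)$, the weight $I(C\ge u)/K_C(u)$ has mean one,
so the first follows from
\[
\int_0^t\frac{dM^F}{S}
=\frac{I(T\le t)}{S(t\wedge T)}-\left\{\frac1{S(t\wedge T)}-1\right\}
=1-\frac{R(t)}{S(t)} .
\]
Fubini's theorem applies in both cases, since
\begin{equation}\label{eq:L1}
E\left\{S(t)\int_0^t\frac{|dM|}{SK_C}\;\Big|\;X\right\}
\le 2\Lambda(t)e^{-\Lambda(t)}\le1 .
\end{equation}
Now $\Gamma$ is integration against a signed measure that depends only on $X$
and has total variation at most $2$. By \eqref{eq:L1}, $\Gamma(U)$ is
integrable and $\Gamma$ commutes with the conditional means in \eqref{eq:two}.
As $\Gamma(S)$ is a function of $X$ and $E(c\mid X)=0$, we obtain
\[
E\,\Gamma(U)=2\Psi_\tau,\qquad
E\{\Gamma(U)(a+c)\}=E\{\Gamma(R)\,a\}+E\{\Gamma(S)\,c\}=E\{\Gamma(R)\,a\}.
\]
Together with \eqref{eq:deriv}, this shows that \eqref{eq:short} is a gradient.

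\paragraph{Step 3: the two expressions agree.}
Let $\bar S=S_{T\mid Y}(\cdot\mid Y)$ and
$\bar\Lambda=\Lambda_{T\mid Y}(\cdot\mid Y)$, and put $\rho=\bar S-U$, so that
$\rho(0)=0$. The product rule gives $dU=-U\,d\Lambda-dM/K_C$. Thus
\eqref{eq:L} reads
\begin{equation}\label{eq:rho}
dL_\beta=-dU-U\,d\bar\Lambda=d\rho+\rho\,d\bar\Lambda=\bar S\,d(\rho/\bar S),
\qquad\text{whence}\qquad
\bar S(t)\int_0^t\frac{dL_\beta}{\bar S}=\rho(t).
\end{equation}
For right-continuous $\phi$ of bounded variation we have
$\phi(0)-\phi(T'\wedge\tau)=-\int_0^\tau I(T'\ge t)\,d\phi(t)$, and
conditioning on $Y'$ turns \eqref{eq:Gamma} into
\begin{align*}
\Gamma(\phi)={}&\int_Y^\infty\!\int_0^\tau\phi(t)\,S_{T\mid Y}(t\mid y)\,
d\Lambda_{T\mid Y}(t\mid y)\,dF_Y(y)\\
&-\int_{-\infty}^Y\int_0^\tau S_{T\mid Y}(t\mid y)\,d\phi(t)\,dF_Y(y).
\end{align*}
Taking $\phi=\bar S$ gives $\Gamma(\bar S)=g_\tau+2\Psi_\tau$. Taking
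$\phi=-\rho$, with $d\rho=dL_\beta-\rho\,d\bar\Lambda$, gives the three
integrals in $G_\tau$, by \eqref{eq:rho}. Since $U=\bar S-\rho$, it follows
that $D=g_\tau+G_\tau$.

\medskip
It remains to check the sufficient condition for $ED^2<\infty$. The jump part
and the continuous part of $M$ contribute to $U(t)-S(t)$ terms of opposite
sign, each at most $1/K_C(\tau)$ in size. With \eqref{eq:L1} this gives
$E[\{U(t)-S(t)\}^2\mid X]\le1/K_C(\tau)$, so that
$E\{\Gamma(U-S)^2\}\le4E\{1/K_C(\tau)\}$, while $\Gamma(S)$ is bounded. The
assertions about the eif follow from uniqueness of the gradient. \qed

\subsubsection{Proof of Theorem~\ref{thm:auc}}

Steps 1 and 2 apply word for word to
\[
\Gamma_t(\phi)=E'\big[I(Y'>Y,\,T'\le t)\,\phi(t)
+I(Y'<Y,\,T'>t)\{\phi(0)-\phi(t)\}\big],
\]
and yield the gradient $\Gamma_t(\bar S)-\Gamma_t(\rho)-2\Theta_t+H\dot\beta$.
Here $\Gamma_t(\bar S)$ is the sum of the two integrals of $v_t$, and
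\[
-\Gamma_t(\rho)=E'\{I(Y'<Y,\,T'>t)-I(Y'>Y,\,T'\le t)\}\,\rho(t)
=\{F_Y(Y)-F_T(t)\}\,\rho(t).
\]
Now use \eqref{eq:rho}. The claim about Theorem~\ref{thm:H} is included in the
next proof. \qed

\subsection{Derivation of the constant}\label{app:H}

We prove Theorem~\ref{thm:H}. Use $(V,Y)$ as coordinates for $X$, and let $p_v$
be the density of $Y$ given $V=v$, so that
$\|p_v\|_2=|\beta_W|^{-1/2}\|f_{W\mid V}(\cdot\mid v)\|_2$. For $b$ near
$\beta$, the score $b^TX$ is a positive multiple of $Y+\theta^TV$, where
$\theta=(\beta_W/b_W)b_V-\beta_V$. Therefore
\begin{equation}\label{eq:diff}
\psi(b)-\psi(\beta)=E\int_0^{\theta^T(V_1-V_2)}q(r)\,dr ,
\end{equation}
where $q(r)\,dr=P(J=1,\,Y_2-Y_1\in dr\mid V_1,V_2)$. Explicitly,
\[
q(r)=\int\left\{\int_{[0,\tau]}\xi_{y+r}\,d\nu_y\right\}p_{V_1}(y)\,dy,
\qquad \xi_y=S(\cdot\mid V_2,y)\,p_{V_2}(y)\in C[0,\tau],
\]
with $\nu_y$ the law of $T$ given $(V,Y)=(V_1,y)$. (For
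Theorem~\ref{thm:auc}, let $\nu_y$ instead put mass $1-S(t\mid V_1,y)$ at $t$.)
Since $\nu_y$ has mass at most one, the Cauchy--Schwarz inequality gives
\[
0\le q(r)\le\|p_{V_1}\|_2\|p_{V_2}\|_2,\qquad
|q(r)-q(0)|^2\le\|p_{V_1}\|_2^2\int\|\xi_{y+r}-\xi_y\|_\infty^2\,dy .
\]
The last integral tends to zero with $r$, because translation is continuous in
$L_2(\mathbb R;C[0,\tau])$. This is the usual scalar fact for simple functions,
and these are dense since $C[0,\tau]$ is separable. By \eqref{eq:L2}, the
variable $|V_1-V_2|\,\|p_{V_1}\|_2\|p_{V_2}\|_2$ is integrable. Dominated
convergence in \eqref{eq:diff}, followed by Bayes' rule, now gives
\begin{align*}
\psi(b)-\psi(\beta)&=E\{\theta^T(V_1-V_2)\,q(0)\}+o(|\theta|)\\
&=\int E\{J\,\theta^T(V_1-V_2)\mid Y_1=y,\,Y_2=y\}\,f_Y(y)^2\,dy+o(|\theta|).
\end{align*}
When $Y_1=Y_2$ we have
$\theta^T(V_1-V_2)=(\beta_W/b_W)(X_1-X_2)^T(b-\beta)$. As
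$\beta_W/b_W\to1$ and $\theta=O(|b-\beta|)$, this proves \eqref{eq:H}. \qed

\subsection{Two counterexamples}\label{app:examples}

In both examples $C=\tau$, so that $K_C=1$ on $[0,\tau]$.

\paragraph{The constant \eqref{eq:Htilde} cannot be used.}
Let $X=W$ have a smooth density with compact support in $(0,\infty)$, and let
$T$ given $W$ be exponential with rate $e^W$. Take
$\beta(P)=\kappa\,\mbox{cov}\{W,I(T\le\tau)\}$, where the fixed number
$\kappa>0$ makes $\beta=1$ at this law. Then
$\dot\beta=\kappa(W-EW)(\Delta-E\Delta)-1$ is not zero. All $b>0$ rank subjects
alike, so $H=0$. On the other hand, \eqref{eq:Htilde} is the derivative at
$b=1$ of $E\{I(W_1>W_2)\,h_\tau(bW_1,bW_2)\}$, where
\[
h_\tau(bw_1,bw_2)
=\frac{1-\exp\{-\tau(e^{bw_1}+e^{bw_2})\}}{1+e^{-b(w_1-w_2)}} .
\]
For $w_1>w_2>0$, the numerator has a positive derivative in $b$ and the
denominator a negative one. Hence $\tilde H(\beta)>0$, and the formula of BM
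differs from the unique gradient by $\tilde H(\beta)\dot\beta\ne0$. The
assumption-lean coefficient used by BM, with the complementary log-log link,
also equals one here and gives the same two values $H$ and $\tilde H(\beta)$.

\paragraph{The differentiability condition cannot be dropped.}
Let $V$ be Bernoulli$(1/2)$, let $W$ be independent of $V$ with
$P(W\le w)=w^{1/3}$ on $[0,1]$, and let $T$ given $X$ be exponential with rate
$1+V$. Take $\beta(P)=(EV-1/2,\,1)^T$. Both assumptions hold. For
$0<\theta\le1$,
\[
\psi(\theta,1)-\psi(0,1)=\frac{1-e^{-3\tau}}{12}\,P(0<W_2-W_1\le\theta)
\ge\frac{1-e^{-3\tau}}{24}\,\theta^{2/3},
\]
since the event contains $\{W_1<W_2\le\theta\}$. Along the submodel with
$a=V-1/2$ and $c=0$ we have $\beta_\varepsilon=(\varepsilon/4,1)^T$, and
\eqref{eq:expand} shows that $\Psi_\tau(P_\varepsilon)$ has no finite
derivative at zero.

\subsection{Uniqueness of the gradient}\label{app:unique}

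Let $e(O)$ be integrable with mean zero, and suppose that $E\{e\,(a+c)\}=0$ for
all $a,c$ as in \eqref{eq:path}. We show that $e=0$, which gives both facts
quoted in Section~\ref{sec:paths}. Varying $a$ gives $E(e\mid T,X)=0$, and
varying $c$ then gives $E(e\mid C,X)=0$. Condition on $X$, let $F$ and $F_C$ be
the conditional distribution functions of $T$ and $C$, and write
$e=\Delta e_1(T)+(1-\Delta)e_0(C)$. The two identities become
\[
K_C(t)e_1(t)=-\int_{[0,t)}e_0\,dF_C\quad(F\text{-a.e.}),\qquad
S(t)e_0(t)=-\int_0^te_1\,dF\quad(F_C\text{-a.e.}).
\]
Fix $t_0$ with $\pi=S(t_0)K_C(t_0)>0$. On $[0,t_0]$ the function
$m(t)=\int_0^t|e_1|\,dF$ is bounded by $E(|e|\mid X)/K_C(t_0)$. The second
identity gives $|e_0|\le m/S(t_0)$ there, and the first then gives
$|e_1|\le m/\pi$. So $m\exp(-F/\pi)$ is nonnegative, nonincreasing and
initially zero. Thus $m=0$, and $e=0$ almost surely on $\{\tilde T\le t_0\}$.
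Since $\pi=P(\tilde T\ge t_0\mid X)$, the admissible $t_0$ form an interval
that contains $\tilde T$ almost surely. Hence $e=0$. \qed

\end{document}
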